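\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmax}{L_{\max}}
\newcommand{\Lres}{L_{\rm res}}
\newcommand{\AsySPCD}{\mbox{\sc AsySPCD}}

\title{Asynchronous Stochastic Coordinate Descent: Overhead on Individual Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speedup guarantees for asynchronous stochastic proximal coordinate descent compare two worst-case bounds, whereas experiments compare two runs on one problem. We analyze the second comparison. How many extra iterations does the asynchronous method need to match the expected objective value of the serial method, up to a fraction $\epsilon$ of the initial gap? For convex composite problems in $n$ variables, with delay $\tau$ in the usual range, $\lceil 8n/\epsilon\rceil$ always suffice, whatever the conditioning or the distance to a solution. We then determine the worst case, for small $\epsilon$, in three regimes. It is $\Theta(\tau/\epsilon)$ for steps shorter than $2/L$, where $L$ is the Lipschitz constant of the gradient. It is $\Theta(\Lambda^2\tau^2/\epsilon)$ for damped coordinate steps when the smooth term is quadratic, where $\Lambda$ is the interaction parameter of Liu and Wright. It is $\Theta(n/\epsilon)$ for general smooth terms and steps longer than $2/L$. In the last regime, a single read that is one iteration old can raise the iteration count from $O(n\log n\log(1/\epsilon))$ to $\Omega(n/\epsilon)$.
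\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\; F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i),
\end{equation}
in which $f$ is convex with a Lipschitz gradient and every $g_i:\R\to\R\cup\{\infty\}$ is closed, proper, and convex.

In the algorithm \AsySPCD{} of Liu and Wright \cite{LW}, several cores apply proximal steps to random coordinates of a shared vector, using reads that may miss any of the last $\tau$ updates. Liu and Wright prove that for $\tau$ up to order $n^{1/4}$, the method obeys essentially the same error bounds as its serial version. Their experiments show something stronger: the plots of objective value against iteration count, for one to ten cores, nearly coincide.

The theorem does not imply this observation, since two curves below a common upper bound need not be close to each other. The bound depends on the distance to the solution set or on a global growth constant, and the serial method may do far better than it predicts. We therefore ask: {\em on a given problem and from a given starting point, how far can the asynchronous run fall behind the serial run?}

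Let $x_j$ and $x'_j$ be the asynchronous and serial iterates, with the same steplength and the same starting point $x_0$. Put $\Delta:=F(x_0)-\inf F$. For $\epsilon\in(0,1)$, the {\em overhead} $M(\epsilon)$ is the least integer $m\ge0$ such that
\begin{equation}\label{eq:overhead}
\E F(x_k)\le \E F(x'_j)+\epsilon\Delta\qquad\mbox{for all } j\ge0 \mbox{ and } k\ge j+m.
\end{equation}
Let $J(\epsilon)$ and $J'(\epsilon)$ be the first iterations at which the two runs have expected error at most $\epsilon\Delta$. Then
\begin{equation}\label{eq:J}
J(2\epsilon)\le J'(\epsilon)+M(\epsilon).
\end{equation}

We show that the overhead has a bound that is independent of how long the serial run takes. We also find its worst-case order, for small $\epsilon$, in the following three regimes. The Lipschitz constants are defined below, and the step never exceeds $1/\Lmax$.
\begin{center}
\begin{tabular}{lll}
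\hline
smooth term & step & worst-case overhead\\
\hline
convex & shorter than $2/L$ & $\Theta(\tau/\epsilon)$\\
convex quadratic & shorter than $1/\Lmax$ & $\Theta(\Lambda^2\tau^2/\epsilon)$\\
convex & longer than $2/L$ & $\Theta(n/\epsilon)$\\
\hline
\end{tabular}
\end{center}
Every row allows an arbitrary separable $g$, so the upper bound in the second covers the LASSO and box-constrained quadratic programs. The third row does not involve $\tau$. There, one stale read can cost as much as the worst admissible schedule, and can make the method exponentially slower than its serial version.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:alg} recalls the algorithm. The results are stated in Section~\ref{sec:main}, and the problems behind the lower bounds are described in Section~\ref{sec:ex}. Section~\ref{sec:concl} lists what remains open. All proofs are in the appendix.

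\subsection*{Notation and Assumption}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th unit vector, and $(x)_i$ is the $i$th component of $x$.
\item $\mathcal P_h(y):=\arg\min_x \frac12\|x-y\|^2+h(x)$ is the proximal operator.
\item A prime marks a quantity belonging to the second of two runs. This is the serial run unless we say otherwise.
\end{itemize}

\begin{assumption}\label{as:1}
$F^*:=\inf F$ is finite, and $x_0\in{\rm dom}\,g$.
\end{assumption}

The infimum need not be attained.

\subsection*{Lipschitz Constants}
Let $\Lmax$, $\Lres$, and $L$ be the smallest constants such that, for all $x,y\in\R^n$, $t\in\R$, and $i$,
\begin{gather*}
\|\nabla f(x+te_i)-\nabla f(x)\|_\infty\le\Lmax|t|,\qquad
\|\nabla f(x+te_i)-\nabla f(x)\|\le\Lres|t|,\\
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.
\end{gather*}
We suppose that $\Lmax>0$ and set
\[
\Lambda:=\Lres/\Lmax,\qquad \lambda:=L/\Lmax .
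\]
The first ratio is the one used in \cite{LW}. One has $1\le\Lambda\le\lambda\le\Lambda\sqrt n$.

\section{Related Work}\label{sec:related}

{\em Worst-case speedup.} Liu et al.\ \cite{LWRBS} analyzed consistent reads, and Liu and Wright \cite{LW} treated inconsistent reads and composite objectives. Mania et al.\ \cite{Mania} and Sun, Hannah, and Yin \cite{SHY} drew attention to the independence assumptions in such analyses. Cheung, Cole, and Tao \cite{CCT1} extended linear speedup for composite problems to delays of order $\sqrt n/\Lambda$, and removed the independence assumptions by using a variant of $\Lres$. They showed in \cite{CCT2} that this range is optimal. Carson and Ma \cite{CM} give a recent analysis for linear systems. These guarantees bound the asynchronous error in terms of problem constants. They do not compare it with the error that the serial run attains.

Two papers come closer to our question. Hannah and Yin \cite{HY} ask how many additional iterations asynchrony costs. For contractive operators they show that the complexity of ARock \cite{ARock} is $1+o(1)$ times the sharp synchronous complexity, both being worst cases over a class. Chaturapruek, Duchi, and R\'e \cite{CDR} show that averaged asynchronous stochastic gradient, with diminishing steps, has the serial asymptotic distribution near a nondegenerate minimizer. That statement concerns individual problems, but it is asymptotic and local. We know of no earlier study of (\ref{eq:overhead}).

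{\em Gradient flows.} Combining squared distance with objective value is standard for coordinate descent \cite{Nes12,LX,LW}. So is adding recent steps to the potential function to absorb delays \cite{ARock,SHY}. Our comparison of two runs borrows a device from the theory of gradient flows, in which each trajectory is inserted into the variational inequality of the other \cite{NSV,AGS}. We also use an earlier iterate as a comparison point, an idea of Shamir and Zhang \cite{SZ}, to show that the convergence curve is approximately convex. Exact convexity of this curve for gradient descent is studied in \cite{BSZ}.

{\em Stability.} Hardt, Recht, and Singer \cite{HRS} compare two runs through the nonexpansiveness of gradient steps of length at most $2/L$, and our short-step estimate adapts their argument. Ahn et al.\ \cite{Ahn} study the distance between runs with inexact gradients. Attia and Koren \cite{AK} show that varying curvature can make accelerated gradient descent exponentially unstable on convex functions; our third example also exploits varying curvature. Wang, Wu, and Lei \cite{WWL} study stability of coordinate descent. Their Lemma~A.1 asserts that every coordinate step of length at most $2/\Lmax$ is nonexpansive. That assertion does not hold in general: for $f=\frac12((x)_1+(x)_2)^2$, a unit step in the first coordinate fixes the origin and sends $(0,1)$ to $(-1,1)$.

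\section{Algorithm}\label{sec:alg}

Fix $\gamma\in(0,1]$ and an integer $\tau\ge1$. Iteration $j=0,1,\dots$ of \AsySPCD{} has two parts.
\begin{itemize}
\item[R:] For some set $K(j)\subseteq\{k\ge0: j-\tau\le k<j\}$ of missed updates, obtain
\[
\hat x_j=x_j-\sum_{k\in K(j)}(x_{k+1}-x_k).
\]
\item[U:] For a random index $i(j)$, form $x_{j+1}$ by replacing component $i(j)$ of $x_j$ with the same component of
\[
\bar x_{j+1}:=\mathcal P_{\frac{\gamma}{\Lmax}g}\Big(x_j-\frac{\gamma}{\Lmax}\nabla f(\hat x_j)\Big).
\]
\end{itemize}
We call the sequence $K(0),K(1),\dots$ the {\em schedule}. The serial method has $K(j)=\emptyset$ throughout. The step $\gamma/\Lmax$ is shorter than $2/L$ exactly when $\gamma\lambda<2$.

Let $\mathcal F_j$ be generated by $i(0),\dots,i(j-1)$ and $K(0),\dots,K(j)$.

\begin{assumption}\label{as:2}
The index $i(j)$ is uniform on $\{1,\dots,n\}$ and independent of $\mathcal F_j$. Moreover,
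\begin{equation}\label{eq:delta}
\delta:=\sqrt{\min\{\Lambda^2\tau^2,\;2\lambda^2\tau\}/n}\;\le\;\frac14 .
\end{equation}
\end{assumption}

The first condition is implicit in \cite{LW}. It lets the schedule adapt to the entire past, but not to the current index. The second holds if either $\tau\le\sqrt n/(4\Lambda)$ or $\tau\le n/(32\lambda^2)$, so it is weaker than the condition $4e\Lambda(\tau+1)^2\le\sqrt n$ of \cite{LW}. Our lower bounds use only deterministic schedules and consistent reads.

\section{Main Results}\label{sec:main}

The analysis in \cite{LW} rests on an inequality that compares the iterate with a solution. The same inequality holds with other comparison points, including the iterate of an independent run. It then says that the run with the higher objective value moves toward the other, at least as fast as the other can move away. The two effects cancel, up to an error proportional to the decrease in objective. The runs therefore stay within a fixed mean-square distance forever, and this yields our first result.

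\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:1} and \ref{as:2} hold. For all $j\ge0$ and $m\ge1$,
\begin{equation}\label{eq:horizontal}
\E F(x_{j+m})\le\E F(x'_j)+\frac{8n}{m}\,\Delta ,
\end{equation}
and so $M(\epsilon)\le\lceil 8n/\epsilon\rceil$. In addition, for all $j\ge1$,
\begin{equation}\label{eq:vertical}
|\E F(x_j)-\E F(x'_j)|\le 38\,\Delta\sqrt{n/j}.
\end{equation}
Both inequalities remain true when the second run follows any schedule that satisfies Assumption~\ref{as:2}.
\end{theorem}

The serial count in (\ref{eq:J}) has coefficient one, and the additive term involves neither the distance to a solution nor a growth constant. Likewise, (\ref{eq:vertical}) says that the curves for all admissible schedules merge at a universal rate, although each may approach $F^*$ arbitrarily slowly.

The next theorem gives two situations in which a small delay has a correspondingly small effect.

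\begin{theorem}\label{thm:stable}
Let Assumptions~\ref{as:1} and \ref{as:2} hold, and suppose that either
\begin{itemize}
\item[(a)] $\gamma\lambda<2$, and $B:=16\gamma\lambda\tau/(2-\gamma\lambda)$; or
\item[(b)] $f$ is quadratic, and $B:=n\min\{16\delta^2/(1-\gamma),\,42\delta\}$, the first entry being infinite when $\gamma=1$.
\end{itemize}
If the asynchronous and serial runs use the same indices, then
\begin{equation}\label{eq:close}
\sup_j\,\E\|x_j-x'_j\|^2\le\frac{\gamma B\Delta}{n\Lmax}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:Mstable}
M(\epsilon)\le\lceil 2B/\epsilon\rceil+4n\lceil\log_2(2/\epsilon)\rceil .
\end{equation}
\end{theorem}

For $\epsilon\ge B/n$, the overhead is thus $O(\log(2/\epsilon))$ epochs of $n$ iterations, however many epochs the serial run needs.

Part (b) places no restriction on $\gamma\lambda$. Its proof applies the Lyapunov function of \cite{LW} to the {\em difference} of two runs. If $Q$ is the Hessian of $f$, a random proximal coordinate step turns out to be nonexpansive in mean square in the norm defined by $I+\gamma Q/\Lmax$, for every separable $g$.

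The LASSO experiments of \cite{LW} have $\gamma=1$ and $\lambda\approx5$, so (b) is the relevant case. The values $\Lambda\approx2.3$, $\tau=10$, and $n\ge10^4$ reported there satisfy (\ref{eq:delta}). Our constants are too large to predict those plots numerically, however, and that implementation samples without replacement.

We now give the lower bounds.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1]$. In each case below, for every sufficiently small $\epsilon>0$, there are a problem (\ref{eq:problem}) with $g=0$, a starting point, and a deterministic schedule with consistent reads that satisfy Assumptions~\ref{as:1} and \ref{as:2} and have the stated properties. The threshold on $\epsilon$ may depend on all the other parameters.
\begin{itemize}
\item[(a)] Let $1\le\tau\le n/32$. Then $\lambda=1$ and $M(\epsilon)\ge c\tau/\epsilon$, where $c>0$ depends only on $\gamma$.
\item[(b)] Let $\Lambda_0\ge1$ and $1\le\tau\le\sqrt n/(4\Lambda_0)$. Then $f$ is quadratic, $\Lambda\le\Lambda_0$, and $M(\epsilon)\ge2^{-14}\gamma^2\Lambda_0^2\tau^2/\epsilon$.
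\item[(c)] Let $\lambda_0>2/\gamma$ and $n\ge n_0$. Then $\Lambda=1$, $\lambda\le\lambda_0$, the only stale read is $\hat x_1=x_0$, and
\[
J'(\epsilon)\le Cn\log n\,\log(1/\epsilon),\qquad J(\epsilon)\ge cn/\epsilon,\qquad M(\epsilon)\ge cn/\epsilon .
\]
The positive constants $n_0$, $c$, and $C$ depend only on $\gamma$ and $\lambda_0$.
\end{itemize}
\end{theorem}

Part (c) has $\Lambda=\tau=1$, the most favorable asynchronous case for the theory in \cite{LW}, and it covers the choice $\gamma=1/2$ made there. It does not contradict that theory, because on this problem the serial run is much faster than its guarantee. It shows that no bound of the form $J(2\epsilon)\le C J'(\epsilon)$ holds problem by problem, even with $C$ depending on $n$.

The three theorems together give the table in Section~\ref{sec:intro}.

\begin{corollary}\label{cor}
Let $M^*(\epsilon)$ be the supremum of $M(\epsilon)$ over a class of problems, all starting points, and all schedules with delay bound $\tau$ that satisfy Assumption~\ref{as:2}. The following hold for all sufficiently small $\epsilon$, with implied constants that depend only on $\gamma$ and $\lambda_0$.
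\begin{itemize}
\item[(i)] For the class $\lambda\le\lambda_0$, with $n$ large and $1\le\tau\le n/(32\lambda_0^2)$,
\[
M^*(\epsilon)=\begin{cases}\Theta(\tau/\epsilon)&\mbox{if }\gamma\lambda_0<2,\\ \Theta(n/\epsilon)&\mbox{if }\gamma\lambda_0>2.\end{cases}
\]
\item[(ii)] For the class with quadratic $f$ and $\Lambda\le\Lambda_0$, with $\gamma<1$ and $1\le\tau\le\sqrt n/(4\Lambda_0)$, we have $M^*(\epsilon)=\Theta(\Lambda_0^2\tau^2/\epsilon)$.
\end{itemize}
\end{corollary}

\section{Examples}\label{sec:ex}

The problems in Theorem~\ref{thm:lower} all have the form
\begin{equation}\label{eq:fmu}
f_\mu(x)=f_0(x)+\frac\mu2\|Px\|^2 .
\end{equation}
Here $P$ is the orthogonal projection onto a subspace along which $f_0$ is constant, $Px_0=0$, and $\mu$ is proportional to $\epsilon$. Coordinate steps on $f_0$ make $Px_j$ a martingale, and whatever accumulates in $Px_j$ takes about $n/\mu$ iterations to remove. We arrange for the asynchronous run to accumulate more than the serial run.

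In each example the last coordinate starts at zero and enters only through $\frac12(x)_n^2$, which fixes $\Lmax=1$. The remaining parameters are chosen in the appendix.

\subsection*{Example A: Short Steps}
With $q=(x)_1$ and $\zeta=(x)_2-(x)_3$, let
\begin{equation}\label{eq:exA}
f_0(x)=\frac18q^2+\frac18\zeta^2+\eta\,b(q)\sin\zeta+\frac12\sum_{i\ge4}(x)_i^2 .
\end{equation}
The bump $b$ vanishes at every value of $q$ that the serial run can visit. Two overlapping updates of $q$, which occur with probability of order $\tau/n$, land on the bump and set $\zeta$ in motion.

\subsection*{Example B: A Quadratic}
With $q=\sum_{i<n}(x)_i$, let
\begin{equation}\label{eq:exB}
f_0(x)=\frac{\Lambda_0}{4\sqrt n}\,q^2+\frac12(x)_n^2 .
\end{equation}
The resulting $f_\mu$ is similar to the quadratics in \cite{CCT2}. Delays increase the sum of the squared steps by a relative amount of order $\Lambda_0\tau/\sqrt n$.

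\subsection*{Example C: One Stale Read}
Let $d$ be a large even constant and $D:=3d+2$. Besides $(x)_n$, the coordinates consist of two vectors $z,\tilde z\in\R^d$, the $d+1$ {\em driver} coordinates $y_k$ with $|k|\le d/2$, and $n-D$ {\em bulk} coordinates. Put $N:=(\sum_k k^2)^{1/2}$ and
\[
q=\frac{1}{\sqrt{n-D}}\sum_{i\ {\rm bulk}}(x)_i,\quad
w=\frac{\sum_ky_k}{\sqrt{d+1}},\quad
t=\frac{\sum_kky_k}{N},\quad
\zeta=z+\sqrt\kappa\,\tilde z .
\]
The linear functionals $q$, $w$, and $t$ are orthonormal. Define the unit vector
\[
v(\theta):=\sqrt{2/d}\,\big(\cos\theta,\sin\theta,\cos2\theta,\sin2\theta,\dots,\cos\tfrac d2\theta,\sin\tfrac d2\theta\big),
\]
and let
\begin{align}
f_0(x)&=\tfrac12(x)_n^2+\ell(t)+\phi(q,w,\zeta),\label{eq:exC}\\
\phi(q,w,\zeta)&=\tfrac\kappa2(q^2+w^2+\|\zeta\|^2)+\chi(\zeta/\rho)\,\psi\big(\langle v(w/U),\zeta\rangle\big)+\eta\,b(q)\sin(\zeta)_1 .\nonumber
\end{align}
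The function $\ell$ is a long linear slope ending in a parabola, $\psi$ is quadratic near zero and bounded, and $\chi$ is a cutoff.

The serial run keeps $\zeta=0$. The stale read shifts $q$ onto the bumps of $b$, which gives $\zeta$ a norm of order $n^{-4}$. While $t$ descends the slope, every driver update randomizes the direction $v$ of high curvature. When $\gamma\lambda_0>2$, this makes $\zeta$ grow to constant size in $O(\log n)$ epochs and remain there. From then on, a constant fraction of the decrease in objective is converted into variance of $Px_j$.

The serial run in this example lies on an unstable invariant set, so perturbations other than a stale read could also dislodge it. The example limits what can be guaranteed, and we do not suggest that it is typical.

\section{Conclusions}\label{sec:concl}

On an individual convex problem, \AsySPCD{} need not be within any constant factor of the serial method. It is always within an additive number of iterations, and we have found the worst-case order of that number in three regimes. Two boundary cases remain undetermined: $\gamma\lambda=2$, and quadratic $f$ with $\gamma=1$, where our bounds are of order $\Lambda^2\tau^2/\epsilon$ and $\Lambda\tau\sqrt n/\epsilon$. We have not shown that (\ref{eq:vertical}) is sharp, and our upper bounds do not cover reads that depend on the current index.

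\appendix

\section{Proofs of Main Results}

Dividing $F$ by $\Lmax$ leaves the iterates unchanged, so we take $\Lmax=1$. Every iterate takes finitely many values and lies in ${\rm dom}\,g$, so integrability is never in question.

\subsection{Preliminaries}

Write $\E_j$ for expectation given $\mathcal F_j$, and set
\begin{gather*}
p_j:=\bar x_{j+1}-x_j,\qquad h_j:=x_j-\hat x_j,\qquad r_j:=\nabla f(\hat x_j)-\nabla f(x_j),\\
s_j:=\E\|x_{j+1}-x_j\|^2=\frac1n\E\|p_j\|^2,\qquad \bar s_j:=\frac1\tau\sum_{k=j-\tau}^{j-1}s_k ,
\end{gather*}
with steps of negative index taken to be zero. Note that $\tau/n\le\delta^2\le1/16$.

\begin{lemma}\label{lem:stale}
We have $\E\|h_j\|^2\le2\tau\bar s_j$ and $\E\|r_j\|^2\le n\delta^2\bar s_j$. Consequently,
\begin{equation}\label{eq:cross}
\frac1n\E|\langle r_j,h_j\rangle|\le2\delta^2\bar s_j\le\frac{\bar s_j}8,\qquad
\frac1n\E|\langle r_j,p_j\rangle|\le\frac{s_j+\bar s_j}8 .
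\end{equation}
\end{lemma}

\begin{proof}
With absolute values taken componentwise, $|h_j|\le\sum_{k=j-\tau}^{j-1}|x_{k+1}-x_k|$. The $k$th term is the sum of its conditional mean $|p_k|/n$, which has mean square $s_k/n$, and a martingale difference of mean square at most $s_k$. Hence
\[
(\E\|h_j\|^2)^{1/2}\le\sqrt{\tau\bar s_j}+\sum_{k=j-\tau}^{j-1}\sqrt{s_k/n}
\le\big(1+\sqrt{\tau/n}\big)\sqrt{\tau\bar s_j}\le\sqrt{2\tau\bar s_j}.
\]
The bound on $r_j$ follows from $\|r_j\|\le\lambda\|h_j\|$ and $\|r_j\|\le\Lambda\sum_{k\in K(j)}\|x_{k+1}-x_k\|$. The Cauchy--Schwarz inequality then gives (\ref{eq:cross}).
\end{proof}

Define
\[
\Phi_j:=\E F(x_j),\qquad R_j:=\sum_{k<j}(s_k-\bar s_k),\qquad \Psi_j:=\Phi_j+R_j/4 .
\]
In $R_j$, the coefficient of $s_k$ lies in $[0,1]$ and vanishes for $k<j-\tau$. Thus $0\le R_j\le\tau\bar s_j$, $F^*\le\Phi_j\le\Psi_j$, and $\Psi_0=F(x_0)$.

\begin{lemma}\label{lem:evi}
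For all $j$,
\begin{equation}\label{eq:descent}
\Psi_j-\Psi_{j+1}\ge\frac{s_j}{8\gamma}+\frac{\bar s_j}{8},
\qquad\mbox{and so}\qquad \sum_j\bar s_j\le\sum_js_j\le8\gamma\Delta .
\end{equation}
Let $u$ take finitely many values in ${\rm dom}\,g$, and be either $\mathcal F_j$-measurable or independent of the run. Then for $m\ge1$,
\begin{equation}\label{eq:evi}
\E\|x_{j+m}-u\|^2-\E\|x_j-u\|^2\le\frac{2\gamma}n\sum_{k=j}^{j+m-1}\big(\E F(u)-\Psi_k\big)+8\gamma(\Psi_j-\Psi_{j+m}),
\end{equation}
and therefore
\begin{equation}\label{eq:catch}
\Psi_{j+m}-\E F(u)\le\frac n{2\gamma m}\Big(\E\|x_j-u\|^2+8\gamma(\Psi_j-\Psi_{j+m})\Big).
\end{equation}
For the serial run, $\Phi'_j$ is nonincreasing, and (\ref{eq:evi}) and (\ref{eq:catch}) also hold with $\Phi'$ in place of $\Psi$.
\end{lemma}

\begin{proof}
We drop the subscripts on $x_j$, $\hat x_j$, $\bar x_{j+1}$, $p_j$, $h_j$, and $r_j$. Coordinatewise smoothness and separability give
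\begin{equation}\label{eq:one}
n\big(\E_jF(x_{j+1})-F(x)\big)\le\langle\nabla f(x),p\rangle+g(\bar x)-g(x)+\tfrac12\|p\|^2 .
\end{equation}
The optimality condition for $\bar x$ reads
\begin{equation}\label{eq:prox}
g(\bar x)-g(u)\le\langle\nabla f(\hat x)+p/\gamma,\;u-\bar x\rangle\qquad\mbox{for all }u.
\end{equation}
Substituting (\ref{eq:prox}) with $u=x$ into (\ref{eq:one}), we obtain
\begin{equation}\label{eq:dec}
\Phi_j-\Phi_{j+1}\ge\frac{s_j}{2\gamma}+\frac1n\E\langle r,p\rangle .
\end{equation}
By (\ref{eq:cross}), $\Psi_j-\Psi_{j+1}\ge(\frac1{2\gamma}-\frac38)s_j+\frac18\bar s_j$, which implies (\ref{eq:descent}).

For general $u$, inequality (\ref{eq:prox}) gives
\[
\|\bar x-u\|^2-\|x-u\|^2\le-\|p\|^2+2\gamma\big[\langle\nabla f(\hat x),u-\bar x\rangle+g(u)-g(\bar x)\big].
\]
Convexity of $f$, used at $\hat x$ and then at $x$, shows that
\[
\langle\nabla f(\hat x),u-x\rangle\le f(u)-f(\hat x)-\langle\nabla f(\hat x),h\rangle\le f(u)-f(x)-\langle r,h\rangle .
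\]
Together with (\ref{eq:one}), this bounds the bracket by
\[
F(u)-F(x)+n\big(F(x)-\E_jF(x_{j+1})\big)+\tfrac12\|p\|^2-\langle r,h+p\rangle .
\]
Since $i(j)$ is independent of $(\mathcal F_j,u)$ and $\gamma\le1$, it follows that
\begin{multline}\label{eq:raw}
\E\|x_{j+1}-u\|^2-\E\|x_j-u\|^2=\frac1n\E\big(\|\bar x-u\|^2-\|x-u\|^2\big)\\
\le2\gamma\Big[\frac{\E F(u)-\Phi_j}{n}+\Phi_j-\Phi_{j+1}-\frac1n\E\langle r,h+p\rangle\Big].
\end{multline}
Now use (\ref{eq:cross}), the bound $(\Psi_j-\Phi_j)/n\le\bar s_j/64$, and the identity $\Phi_j-\Phi_{j+1}=\Psi_j-\Psi_{j+1}+(s_j-\bar s_j)/4$. The last bracket is at most
\[
\frac{\E F(u)-\Psi_j}n+\Psi_j-\Psi_{j+1}+\frac{3s_j}8+\frac{\bar s_j}{64}
\le\frac{\E F(u)-\Psi_j}n+4(\Psi_j-\Psi_{j+1}).
\]
The same argument applies at every later iteration. Summing gives (\ref{eq:evi}), and monotonicity of $\Psi$ gives (\ref{eq:catch}). In the serial case $r=0$, and the final claims follow directly from (\ref{eq:dec}) and (\ref{eq:raw}).
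\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

The claims involve only the law of each run, so we may take the runs to be independent. Apply (\ref{eq:evi}) with $m=1$ to the first run with $u=x'_j$, and to the second with $u=x_{j+1}$. Add the results. Since
\[
(\Phi'_j-\Psi_j)+(\Phi_{j+1}-\Psi'_j)\le0,
\]
we find that
\[
\E\|x_{j+1}-x'_{j+1}\|^2-\E\|x_j-x'_j\|^2\le8\gamma(\Psi_j-\Psi_{j+1})+8\gamma(\Psi'_j-\Psi'_{j+1}).
\]
Hence $\E\|x_j-x'_j\|^2\le8\gamma(\Psi_0-\Psi_j)+8\gamma\Delta$. Inserting this in (\ref{eq:catch}) with $u=x'_j$ gives $\Psi_{j+m}-\Phi'_j\le8n\Delta/m$, which proves (\ref{eq:horizontal}).

For (\ref{eq:vertical}) we bound the slope of the curve. Fix $j$ and let $1\le m\le j$. Apply (\ref{eq:evi}) between iterations $j-m$ and $j$ twice, with $u=x_{j-m}$ and with $u=\tilde u:=\E_{j-m}x_j$. By Jensen's inequality, $\E F(\tilde u)\le\Psi_j$ and $\E\|x_{j-m}-\tilde u\|^2\le\E\|x_{j-m}-x_j\|^2$. The two left-hand sides therefore have a nonnegative sum, and
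\[
0\le\sum_{k=j-m}^{j-1}(\Psi_{j-m}+\Psi_j-2\Psi_k)+8n(\Psi_{j-m}-\Psi_j).
\]
Put $\varphi_m:=\Psi_{j-m}-\Psi_j$ and $I_m:=\varphi_1+\dots+\varphi_m$. The inequality becomes
\[
2I_m\le(m+8n)\varphi_m=(m+8n)(I_m-I_{m-1}).
\]
It shows that $I_m/\big((m+8n)(m+8n-1)\big)$ is nondecreasing in $m$, and that its value at $m=j$ is at most $\Delta/(2j)$. For $4n\le m\le j/2$ we deduce that $m\varphi_m\le I_{2m}\le(4m)^2\Delta/(2j)$. Thus
\[
\varphi_m\le8m\Delta/j\qquad(4n\le m\le j),
\]
the range $m>j/2$ being trivial.

The same bound holds for the second run. By (\ref{eq:descent}), $R'_j/4\le2\varphi'_m$ when $m\ge\tau$, so $\Phi'_{j-m}-\Phi'_j\le3\varphi'_m$. With (\ref{eq:horizontal}), this gives
\[
\Phi_j-\Phi'_j\le\frac{8n\Delta}m+\frac{24m\Delta}j\qquad(4n\le m\le j).
\]
If $j\ge16n$, take $m=\lceil\sqrt{nj}\rceil\le\frac54\sqrt{nj}$ to obtain the bound $38\Delta\sqrt{n/j}$. If $j<16n$, use $\Phi_j-\Phi'_j\le\Delta$. Exchanging the runs completes the proof. \hfill$\square$

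\subsection{Proof of Theorem~\ref{thm:stable}}

Let the runs share their indices, and put $\xi_j:=x_j-x'_j$. Within one iteration we again drop subscripts, and write $\bar\xi:=\bar x-\bar x'$. The vector $\xi_{j+1}$ is obtained by replacing a uniformly chosen component of $\xi$ with that of $\bar\xi$.

{\em Case (a).} Let $G:=\nabla f(\hat x)-\nabla f(x')$. Cocoercivity of the gradient \cite[Theorem~2.1.5]{Nes04} states that $\langle\xi-h,G\rangle\ge\|G\|^2/\lambda$. Since the proximal operator is nonexpansive,
\begin{align*}
\|\bar\xi\|^2\le\|\xi-\gamma G\|^2
&\le\|\xi\|^2-2\gamma\langle h,G\rangle-\gamma\Big(\frac2\lambda-\gamma\Big)\|G\|^2\\
&\le\|\xi\|^2+\frac{\gamma\lambda}{2-\gamma\lambda}\|h\|^2 .
\end{align*}
By Lemma~\ref{lem:stale}, $\E\|\xi_j\|^2$ increases by at most $\frac{\gamma\lambda}{2-\gamma\lambda}\cdot\frac{2\tau}{n}\bar s_j$ at iteration $j$. Summing with (\ref{eq:descent}) proves (\ref{eq:close}).

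{\em Case (b).} Let $Q$ be the Hessian, so that $Q_{ii}\le1$ and $r=-Qh$. Put
\[
S_j:=\|\xi_j\|^2+\gamma\,\xi_j^TQ\xi_j,\qquad w:=\bar\xi-\xi=p-p'.
\]
Averaging over the index gives
\[
n(\E_jS_{j+1}-S_j)\le2\langle\xi+\gamma Q\xi,w\rangle+(1+\gamma)\|w\|^2 .
\]
Add (\ref{eq:prox}) for the first run, with $u=\bar x'$, to (\ref{eq:prox}) for the second, with $u=\bar x$. The result is $\langle w+\gamma Q\xi+\gamma r,\;\xi+w\rangle\le0$. Therefore
\begin{align*}
n(\E_jS_{j+1}-S_j)&\le-(1-\gamma)\|w\|^2-2\gamma\,\xi^TQ\xi+2\gamma\,h^TQ\xi-2\gamma\langle r,w\rangle\\
&\le-(1-\gamma)\|w\|^2+\tfrac12|\langle r,h\rangle|+2\|r\|\|w\|,
\end{align*}
where we used $2h^TQ\xi\le2\xi^TQ\xi+\frac12h^TQh$.

If $\gamma<1$, the terms containing $w$ total at most $\|r\|^2/(1-\gamma)$. Lemma~\ref{lem:stale} then gives
\[
\E S_{j+1}-\E S_j\le\frac{2\delta^2}{1-\gamma}\,\bar s_j .
\]
For any $\gamma\le1$, we may instead use $2\|r\|\|w\|\le\|r\|^2/\delta+\delta\|w\|^2$ and $\E\|w\|^2\le2n(s_j+s'_j)$ to get
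\[
\E S_{j+1}-\E S_j\le(\delta^2+\delta)\bar s_j+2\delta(s_j+s'_j).
\]
Summing with (\ref{eq:descent}) bounds $\E S_j$ by $16\gamma\delta^2\Delta/(1-\gamma)$ and by $42\gamma\delta\Delta$, respectively. This proves (\ref{eq:close}).

{\em The overhead.} Fix $j$ and put $E_k:=\Psi_k-\Phi'_j\le\Delta$. For $k\ge j$, apply (\ref{eq:catch}) from iteration $k$ with $u=x'_k$. Using $\Phi'_k\le\Phi'_j$ and (\ref{eq:close}), we obtain
\[
(m+4n)E_{k+m}\le B\Delta/2+4nE_k .
\]
Applying this $l$ times with $m=4n$ gives $E_{j+4nl}\le2^{-l}\Delta+B\Delta/(8n)$. One more application, with arbitrary $m\ge1$, gives $E_{j+4nl+m}\le2^{-l}\Delta+B\Delta/m$. Take $l=\lceil\log_2(2/\epsilon)\rceil$ and $m=\lceil2B/\epsilon\rceil$. Since $\Psi$ is nonincreasing and dominates $\Phi$, (\ref{eq:Mstable}) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma reduces each case to a calculation with $\mu=0$.

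\begin{lemma}\label{lem:slow}
Let $f_0$ be convex with a Lipschitz gradient and solution set $S$, with $\min f_0=f_0(0)=0$. Let $P$ be an orthogonal projection with $f_0(x+Py)=f_0(x)$ for all $x,y$. Suppose that $Px_0=0$, that $\Delta=f_0(x_0)>0$, and that $f_\mu$ in (\ref{eq:fmu}) has $\Lmax=1$ for all small $\mu\ge0$. Suppose also that, on $f_0$,
\begin{itemize}
\item[(i)] the serial run satisfies $\E\,{\rm dist}(x'_j,S)^2\to0$ and $\sup_j\E\|Px'_j\|^2\le V'$;
\item[(ii)] some deterministic schedule gives $\E\|Px_{j_0}\|^2\ge V>V'$ for some $j_0$.
\end{itemize}
Put $\omega:=(V-V')/4$ and $\mu:=2\epsilon\Delta/\omega$. Run that schedule on $f_\mu$, with fresh reads from iteration $j_0$ on. Then for all small $\epsilon$,
\begin{equation}\label{eq:slow}
M(\epsilon)\ge\frac{n(V-V')^2}{128\,\gamma V\Delta\,\epsilon}.
\end{equation}
Moreover, $\Phi_k\ge2\epsilon\Delta$ for every $k$ between $j_0$ and the right-hand side of (\ref{eq:slow}).
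\end{lemma}

\begin{proof}
At any fixed iteration, the expectations below are continuous in $\mu$. For small $\mu$ we thus have $\E\|Px_{j_0}\|^2\ge V-\omega$. Since $P\nabla f_\mu(x)=\mu Px$,
\[
\E_{j_0}Px_k=(1-\gamma\mu/n)^{k-j_0}Px_{j_0}\qquad(k\ge j_0).
\]
Let $k_\mu:=\lfloor n\omega/(2\gamma\mu V)\rfloor$. For $j_0\le k\le k_\mu$, Jensen's inequality gives
\begin{equation}\label{eq:plateau}
\Phi_k\ge\frac\mu2(V-\omega)\Big(1-\frac{2\gamma\mu k}n\Big)\ge\frac\mu2(V-2\omega)\ge2\epsilon\Delta .
\end{equation}

For the serial run, fix $j_1$ and let $u$ be the projection of $x'_{j_1}$ onto $S$. The set $S$ is invariant under translations in the range of $P$, so $Pu=Px'_{j_1}$ and $f_\mu(u)=\frac\mu2\|Px'_{j_1}\|^2$. Use (\ref{eq:catch}) with $m=\lceil k_\mu/3\rceil$ to obtain
\[
\limsup_{\mu\to0}\frac{\Phi'_{j_1+m}}\mu\le\frac{V'}2+\frac{3V}\omega\,\E\big[{\rm dist}(x'_{j_1},S)^2+8\gamma f_0(x'_{j_1})\big],
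\]
where the last expectation is evaluated at $\mu=0$. It tends to zero as $j_1\to\infty$, by (i) and smoothness. We can thus fix $j_1$ so that $\Phi'_{j_1+m}<\frac\mu2(V'+\omega)$ for all small $\mu$.

Comparing with (\ref{eq:plateau}), we see that $\Phi_{k_\mu}-\Phi'_{j_1+m}>\mu\omega/2=\epsilon\Delta$. Hence $M(\epsilon)>k_\mu-j_1-m\ge n\omega/(4\gamma\mu V)$ for small $\mu$, which is (\ref{eq:slow}).
\end{proof}

On $f_0$ we have $P\nabla f_0=0$, so $Px_j$ is a martingale under every schedule, and
\begin{equation}\label{eq:mart}
\E\|Px_j\|^2=\sum_{k<j}\E\|P(x_{k+1}-x_k)\|^2 .
\end{equation}
We shall also use the elementary inequalities
\begin{equation}\label{eq:gap}
(1-a)^3+a^2\le1-2a=(1-a)^2-a^2\qquad(0<a\le1/4).
\end{equation}

\subsubsection*{Part (a)}
Use (\ref{eq:exA}) with $x_0=e_1$, and let $P$ project onto the span of $e_2+e_3$. Put $a:=\gamma/4$. By (\ref{eq:gap}), there is a smooth function $b$, supported inside $((1-a)^3,(1-a)^2)$, with $b(1-2a)=1$. Choose $\eta>0$, depending only on $\gamma$, so small that $f_0$ is strongly convex in $(q,\zeta)$ and its Hessian in the first three coordinates has norm at most $3/4$. Then $L=\Lmax=1$ for small $\mu$, and $\Delta=1/8$.

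In the serial run, $q$ is always a power of $1-a$ and all other coordinates stay at zero. Also $\E q^2\to0$, so (i) holds with $V'=0$.

For the asynchronous run, take $\hat x_j=x_{\max\{j-\tau,0\}}$. Consider the event that exactly three of the first $3n$ indices lie in $\{1,2,3\}$, namely
\[
i(k_1)=i(k_2)=1,\quad i(k_3)=2,\qquad k_1<n,\quad k_1<k_2\le k_1+\tau,\quad 2n\le k_3<3n .
\]
Its probability is $(\tau/n)(1-3/n)^{3n-3}$, which is at least an absolute constant times $\tau/n$. On this event both updates of $q$ read $q=1$. Iteration $k_3$ then reads $q=1-2a$ and $\zeta=0$, and sets $(x)_2=-\gamma\eta$. So $\|Px_{3n}\|^2=\gamma^2\eta^2/2$, and (ii) holds with $V$ equal to $\tau/n$ times a constant that depends only on $\gamma$. Lemma~\ref{lem:slow} gives the claim.

\subsubsection*{Part (b)}
Use (\ref{eq:exB}) with $x_0=(1,\dots,1,0)/(n-1)$, and let $P$ project onto $S=\{q=0,\ (x)_n=0\}$. For small $\mu$ we have $\Lmax=1$ and $\Lambda\le\Lambda_0$. Put $a:=\gamma\Lambda_0/(2\sqrt n)$, so that $\Delta=a/(2\gamma)$ and $a(1+\tau)\le1/4$.

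Divide the iterations into rounds of length $\tau+1$, and let every read return the first iterate of its round. The number $Y$ of indices below $n$ in a round is binomial, with $\E Y^2=(1+\tau(1-1/n))\E Y$. The round multiplies $q$ by $1-aY$, and hence multiplies $\E q^2$ by
\[
1-a\big(2-a-a\tau(1-1/n)\big)\E Y .
\]
For $i<n$ we have $\|Pe_i\|^2=\frac{n-2}{n-1}$. The round therefore adds $\frac{n-2}{n-1}a^2\,\E Y\,\E q^2$ to (\ref{eq:mart}), with $q$ taken at its start. Summing the geometric series,
\[
\E\|Px_j\|^2\uparrow V_\tau:=\frac{n-2}{n-1}\cdot\frac a{2-a-a\tau(1-1/n)} .
\]
The serial run is the case $\tau=0$, so (i) holds with $V'=V_0$. Now
\[
V_\tau>\frac a4,\qquad 1-\frac{V_0}{V_\tau}=\frac{a\tau(1-1/n)}{2-a}>\frac{a\tau}4 .
\]
Both strict inequalities persist for some $V<V_\tau$, and (ii) holds for that $V$. By (\ref{eq:slow}),
\[
M(\epsilon)\ge\frac{na^2\tau^2}{4096\,\epsilon}=\frac{\gamma^2\Lambda_0^2\tau^2}{2^{14}\epsilon}.
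\]

\subsubsection*{Part (c)}
We use (\ref{eq:exC}). The letters $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\lambda_0$.

{\em Step 1: An amplification estimate.} Fix $\nu\in(2/\gamma,\lambda_0)$. Put $\hat\nu:=\gamma\nu>2$ and $\alpha:=\hat\nu(\hat\nu-2)/2$. Choose an even $d$ with
\[
\nu\sqrt{2/d}\le1/8,\qquad (32\hat\nu^2+8\hat\nu^4)/d\le\alpha .
\]
For $\kappa\in[0,1/8]$, an angle $\theta$, and a unit vector $\zeta$, write $v=v(\theta)$, $\sigma:=\langle v,\zeta\rangle$, and $G:=\kappa\zeta+\nu\sigma v$. Define
\[
\Gamma_\kappa:=\sum_{i=1}^d\big(\|\zeta-\gamma(G)_ie_i\|^{-2}-1\big)+\sum_{i=1}^d\big(\|\zeta-\gamma\kappa(G)_ie_i\|^{-2}-1\big).
\]
At $\kappa=0$ the second sum vanishes, and $\|\zeta-\gamma(G)_ie_i\|^2=1+X_i$ with
\[
X_i=-2\hat\nu\sigma(v)_i(\zeta)_i+\hat\nu^2\sigma^2(v)_i^2 .
\]
Since $\|v\|=1$ and $(v)_i^2\le2/d$,
\[
|X_i|\le\tfrac12,\qquad \sum_iX_i=2\alpha\sigma^2,\qquad \sum_iX_i^2\le\frac{16\hat\nu^2+4\hat\nu^4}{d}\,\sigma^2\le\frac{\alpha\sigma^2}2 .
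\]
From $(1+X)^{-1}\le1-X+2X^2$ we conclude that $\Gamma_0\le-\alpha\sigma^2$.

Choose $\varepsilon_0>0$ such that $\vartheta:=(1+\varepsilon_0)^2-\alpha/D^2\in(0,1)$. Because $|(G)_i|\le1/4$, the quantity $\Gamma_\kappa$ is uniformly continuous in $(\kappa,\theta,\zeta)$. We can therefore fix $\kappa\in(0,1/8]$ such that, for all $\theta$ and all unit $\zeta$,
\begin{equation}\label{eq:amp}
\Gamma_\kappa\le\varepsilon_0-\alpha\sigma^2,\qquad (1+\kappa)(\nu+2\kappa)<\lambda_0 .
\end{equation}

{\em Step 2: The function.} Let $n\ge n_0:=2D$. Choose a smooth $\psi$ whose derivative has compact support, with $\psi(s)=\nu s^2/2$ for $|s|\le1$ and $-\kappa/4\le\psi''\le\nu$. (Let $\psi'$ return slowly to zero.) Let $\chi:\R^d\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the unit ball.

Put $a:=\gamma\kappa/(n-D)$ and $q_k:=(1-2a)(1-a)^k$. Take a fixed smooth $b_0$, supported in $(-1/4,1/4)$ and equal to $1$ near $0$, and set
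\[
b(q):=\sum_{k=0}^{n-1}b_0\big((q-q_k)/a^2\big).
\]
We have $(1-a)^n\ge1/2$. By (\ref{eq:gap}), the $k$th bump is therefore supported strictly between $(1-a)^{k+3}$ and $(1-a)^{k+2}$. Thus $b=1$ near $q_0,\dots,q_{n-1}$, while $b=0$ near every other $q_k$, near every power of $1-a$, and near $0$. Also $|b|+|b'|+|b''|\le Ca^{-4}$.

As $\psi$ and $\psi'$ are bounded, the $\zeta$-Hessian of $\chi(\zeta/\rho)\psi(\langle v(\theta),\zeta\rangle)$ equals $\chi\psi''vv^T+O(1/\rho)$, uniformly in $\theta$ and $\zeta$. Fix $\rho\ge1$ large. This function is periodic in $\theta$ and compactly supported in $\zeta$. After we substitute $\theta=w/U$, its first and second derivatives involving $w$ are therefore $O(1/U)$. Fix $U$ large, and then $\eta=ca^4$ with $c$ small. With these choices,
\begin{equation}\label{eq:hess}
\|\nabla^2\phi-\kappa I-\chi\psi''\,vv^T\|\le\kappa/4\qquad\mbox{everywhere},
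\end{equation}
where $v$ is padded with zeros in the $q$ and $w$ positions. In particular, $\phi$ is $(\kappa/2)$-strongly convex. Neither $\rho$ nor $U$ depends on $n$. Finally, define
\[
\ell(0)=0,\qquad \ell'(t)=\min\{\kappa t,\beta\},\qquad \beta:=\frac{2\pi UN}{\gamma\sqrt{d+1}} .
\]
Then $f_0$ is convex, and it attains its minimum value $0$ exactly where $q$, $w$, $t$, $\zeta$, and $(x)_n$ all vanish.

The linear map $x\mapsto(t,q,w,\zeta)$ has norm $\sqrt{1+\kappa}$. Each of its columns has norm at most $1$ and involves at most one component of $\zeta$. By (\ref{eq:hess}), the Hessian of $\ell+\phi$ with respect to $x$, which exists off one hyperplane, has norm at most $(1+\kappa)(\nu+2\kappa)<\lambda_0$. Its columns have norm at most $\sqrt{1+\kappa}\,(\nu\sqrt{2/d}+2\kappa)<1$.

Let $P$ project onto the subspace on which $z+\sqrt\kappa\,\tilde z=0$ and all other coordinates vanish. For small $\mu$, the function $f_\mu$ then has $\Lmax=\Lres=1$ and $L\le\lambda_0$.

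{\em Step 3: The starting point.} Start with $q=1$, $w=0$, $z=\tilde z=0$, $(x)_n=0$, and $t=t_0$, to be chosen. While $t\ge\beta/\kappa$, an update of $y_k$ with a fresh read acts on $w$ by
\begin{equation}\label{eq:driver}
w\;\longmapsto\;w-\frac{\gamma}{d+1}\,\partial_w\phi-\frac{2\pi Uk}{d+1}.
\end{equation}
Since $|\partial_w\phi-\kappa w|\le C$, this is a strict linear contraction plus a bounded term. So $|w|\le C$ along such updates, and each of them changes $t$ by at most a constant $C_1$ that is independent of $n$ and $t_0$.

Let $T$ be the least positive integer with $\vartheta^T\le\gamma^2\eta^2$, and set $t_0:=\beta/\kappa+4C_1T$. Then
\begin{equation}\label{eq:T}
T\le C\log n,\qquad \Delta=\ell(t_0)+\kappa/2\le CT,
\end{equation}
and (\ref{eq:driver}) applies to the first $4T$ driver updates, provided their reads are fresh.

{\em Step 4: The serial run.} If $\zeta=0$ and $b(q)=0$, then $\nabla_\zeta\phi=0$, and a bulk update multiplies $q$ by $1-a$. By induction, the serial run keeps $z=\tilde z=0$, with $q$ a power of $1-a$. It satisfies $Px'_j=0$ and does not depend on $\mu$. Along this run $f_0=\ell(t)+\frac\kappa2(q^2+w^2)\le\Delta$, and
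\[
\|\nabla f_0\|^2=\ell'(t)^2+\kappa^2(q^2+w^2)\ge\min\{2\kappa,\beta^2/\Delta\}\,f_0 .
\]
By (\ref{eq:dec}) and (\ref{eq:T}), $\Phi'_j\le(1-c/(n\log n))^j\Delta$. This proves the bound on $J'(\epsilon)$. Since $t$ is bounded on the level set, ${\rm dist}(x'_j,S)^2=q^2+w^2+t^2$ is at most a fixed multiple of $f_0(x'_j)$. Hence (i) holds with $V'=0$.

{\em Step 5: The stale read.} Now run on $f_0$ with $\hat x_1=x_0$ and all other reads fresh. Let $A$ be the event that $i(0),\dots,i(n+2)$ are all bulk indices, except for exactly one, which occurs at an iteration in $\{2,\dots,n+1\}$ and selects $(z)_1$. Then
\[
\mathbb P(A)=(1-D/n)^{n+2}\ge c .
\]
On $A$, the first two iterations produce $q=1-2a=q_0$. As $b'(q_k)=0$ for all $k$, every later bulk update takes $q_k$ to $q_{k+1}$. The update of $(z)_1$ sees some $q_k$ with $k<n$ and sets $\zeta=-\gamma\eta e_1$. After iteration $n+2$ we have $q=q_n$, and the term containing $b$ never acts again.

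Condition on $A$, and number the subsequent non-bulk updates $l=0,1,\dots$. Their indices are independent and uniform over the $D$ non-bulk coordinates, and bulk updates no longer affect $w$, $t$, or $\zeta$. Let $w_l$ and $\zeta_l$ be the values just before update $l$, and put
\[
W_l:=\|\zeta_l\|^{-2},\qquad \sigma_l:=\langle v(w_l/U),\zeta_l\rangle/\|\zeta_l\| .
\]
Write $\E^{l}$ for expectation given $A$ and the first $l$ of these updates.

When $b(q)=0$, the gradient $\nabla_\zeta\phi$ vanishes at $\zeta=0$. So (\ref{eq:hess}) gives
\begin{equation}\label{eq:grad}
\|\nabla_\zeta\phi\|_\infty\le\tfrac12\|\zeta\|,\qquad \|\nabla_\zeta\phi\|\ge\tfrac\kappa2\|\zeta\| .
\end{equation}
In particular, $\frac12\|\zeta_l\|\le\|\zeta_{l+1}\|\le2\|\zeta_l\|$.

If $\|\zeta_l\|\le1$, then $\nabla_\zeta\phi=\kappa\zeta_l+\nu\langle v,\zeta_l\rangle v$. The two sums in $\Gamma_\kappa$, evaluated at $\zeta_l/\|\zeta_l\|$, then record the relative changes in $W_l$ caused by updates of $z$ and of $\tilde z$. By (\ref{eq:amp}),
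\begin{equation}\label{eq:drift}
\E^lW_{l+1}\le\big(1+\varepsilon_0-\alpha\sigma_l^2/D\big)W_l .
\end{equation}

With probability $(d+1)/D$, update $l$ is a driver update and leaves $\zeta$ unchanged. For $l<4T$, (\ref{eq:driver}) shows that $w_{l+1}/U$ is then uniform over $d+1$ equally spaced angles. The entries of $v(\theta)v(\theta)^T$ are trigonometric polynomials of degree at most $d$, so their average over these angles is exactly $I/d$. Consequently
\[
\E^l\big[\sigma_{l+1}^2W_{l+1}\big]\ge W_l/D .
\]
If $\|\zeta_l\|\le1/2$, we may apply (\ref{eq:drift}) twice and obtain $\E^lW_{l+2}\le\vartheta W_l$. If $\|\zeta_l\|>1/2$, then $W_{l+2}\le64$. In either case,
\[
\E^lW_{l+2}\le\vartheta W_l+64\qquad(l<4T).
\]
Since $\vartheta^TW_0\le1$, it follows that $\E[W_{2l}\mid A]\le1+64/(1-\vartheta)$ for $T\le l<2T$. By Jensen's inequality, $\E[\|\zeta_{2l}\|^2\mid A]\ge c$ for these $l$.

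{\em Step 6: Conclusion.} Every coordinate of $z$ has $\|Pe_i\|^2=\kappa/(1+\kappa)$. By (\ref{eq:grad}), non-bulk update $2l$ changes $Px$ by a vector whose conditional mean square is at least $c\|\zeta_{2l}\|^2$. In (\ref{eq:mart}), keep only the contributions of these updates on $A$, for $T\le l<2T$. This gives $\lim_j\E\|Px_j\|^2\ge cT$, so (ii) holds with $V=cT/2$.

By (\ref{eq:T}), the ratio $V/\Delta$ is bounded below by a constant, and Lemma~\ref{lem:slow} gives $M(\epsilon)\ge cn/\epsilon$. It also gives $\Phi_k>\epsilon\Delta$ for $j_0\le k\le cn/\epsilon$. For $k<j_0$, the iterate remains at $x_0$ whenever all indices so far equal $n$, so $\Phi_k\ge n^{-k}\Delta>\epsilon\Delta$ for small $\epsilon$. Hence $J(\epsilon)\ge cn/\epsilon$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Ahn}
{\sc K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, and G.~I. Shamir}, {\em Reproducibility in optimization: Theoretical framework and limits}, in Advances in Neural Information Processing Systems, 2022.

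\bibitem{AGS}
{\sc L.~Ambrosio, N.~Gigli, and G.~Savar\'e}, {\em Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem{AK}
{\sc A.~Attia and T.~Koren}, {\em Algorithmic instabilities of accelerated gradient descent}, in Advances in Neural Information Processing Systems, 2021.

\bibitem{BSZ}
{\sc G.~Barzilai, O.~Shamir, and M.~Zamani}, {\em Are convex optimization curves convex?}, preprint, 2025.

\bibitem{CM}
{\sc E.~Carson and Y.~Ma}, {\em Asynchronous Jacobi and randomized Gauss--Seidel methods in shared and distributed memory: A unified convergence-rate analysis}, arXiv:2609.15605, 2026.

\bibitem{CDR}
{\sc S.~Chaturapruek, J.~C. Duchi, and C.~R\'e}, {\em Asynchronous stochastic convex optimization: The noise is in the noise and SGD don't care}, in Advances in Neural Information Processing Systems, 2015.

\bibitem{CCT1}
{\sc Y.~K. Cheung, R.~Cole, and Y.~Tao}, {\em Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup}, Mathematical Programming, 190 (2021). arXiv:1811.03254.

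\bibitem{CCT2}
{\sc Y.~K. Cheung, R.~Cole, and Y.~Tao}, {\em Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism}, SIAM Journal on Optimization, 31 (2021). arXiv:1811.05087.

\bibitem{HY}
{\sc R.~Hannah and W.~Yin}, {\em More iterations per second, same quality: Why asynchronous algorithms may drastically outperform traditional ones}, arXiv:1708.05136, 2017.

\bibitem{HRS}
{\sc M.~Hardt, B.~Recht, and Y.~Singer}, {\em Train faster, generalize better: Stability of stochastic gradient descent}, in International Conference on Machine Learning, 2016.

\bibitem{LW}
{\sc J.~Liu and S.~J. Wright}, {\em Asynchronous stochastic coordinate descent: Parallelism and convergence properties}, SIAM Journal on Optimization, 25 (2015), pp.~351--376. arXiv:1403.3862.

\bibitem{LWRBS}
{\sc J.~Liu, S.~J. Wright, C.~R\'e, V.~Bittorf, and S.~Sridhar}, {\em An asynchronous parallel stochastic coordinate descent algorithm}, Journal of Machine Learning Research, 16 (2015), pp.~285--322.

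\bibitem{LX}
{\sc Z.~Lu and L.~Xiao}, {\em On the complexity analysis of randomized block-coordinate descent methods}, Mathematical Programming, 152 (2015), pp.~615--642.

\bibitem{Mania}
{\sc H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan}, {\em Perturbed iterate analysis for asynchronous stochastic optimization}, SIAM Journal on Optimization, 27 (2017), pp.~2202--2229.

\bibitem{Nes04}
{\sc Y.~Nesterov}, {\em Introductory Lectures on Convex Optimization: A Basic Course}, Kluwer, 2004.

\bibitem{Nes12}
{\sc Y.~Nesterov}, {\em Efficiency of coordinate descent methods on huge-scale optimization problems}, SIAM Journal on Optimization, 22 (2012), pp.~341--362.

\bibitem{NSV}
{\sc R.~H. Nochetto, G.~Savar\'e, and C.~Verdi}, {\em A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations}, Communications on Pure and Applied Mathematics, 53 (2000), pp.~525--589.

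\bibitem{ARock}
{\sc Z.~Peng, Y.~Xu, M.~Yan, and W.~Yin}, {\em ARock: An algorithmic framework for asynchronous parallel coordinate updates}, SIAM Journal on Scientific Computing, 38 (2016). arXiv:1506.02396.

\bibitem{SZ}
{\sc O.~Shamir and T.~Zhang}, {\em Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes}, in International Conference on Machine Learning, 2013.

\bibitem{SHY}
{\sc T.~Sun, R.~Hannah, and W.~Yin}, {\em Asynchronous coordinate descent under more realistic assumptions}, in Advances in Neural Information Processing Systems, 2017. arXiv:1705.08494.

\bibitem{WWL}
{\sc P.~Wang, L.~Wu, and Y.~Lei}, {\em Stability and generalization for randomized coordinate descent}, in International Joint Conference on Artificial Intelligence, 2021. arXiv:2108.07414.

\end{thebibliography}

\end{document}
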